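\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Def}{Definition}
\newtheorem{Rema}{Remark}
\newtheorem{Coro}{Corollary}
\newtheorem{Exam}{Example}
\newtheorem{Propos}{Proposition}
\newtheorem{Lem}{Lemma}
\newenvironment{Pro}{\par{\it Proof:}\;}{\hfill$\blacksquare$\par\vspace{4pt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sz}{sz}

\begin{document}
\title{Minkowski-Firey $L_p$ Sums of Spectrahedral Shadows for Rational $p$: Short Exact Representations and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectrahedral shadows support exact set operations for state estimation and reachability analysis. For $p=a/b>1$ in lowest terms, the formula of Wang, Qiu, Yao and Lam for the Minkowski-Firey $L_p$ sum adds at least $6a-4$ to the sizes of the two summands. Known second-order cone constructions reduce this overhead to about $4\ell$, where $\ell=\lceil\log_2a\rceil$. We show that two bounded shadows containing the origin have an exact $L_p$ sum with overhead at most $\ell+\ell^{1/2+o(1)}$, and that in the worst case every representation needs overhead $\ell-3$. For $N$ compact summands containing the origin, each contained in $D$ times any other, and $1+1/D\le p\le D$, we reduce the known overhead of order $N\ell$ to $(N\ell)^{1/2+o(1)}+O(N\log(N\ell D))$. The exponent $1/2$ is optimal, already for rectangles in the plane.
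\end{abstract}

\section{Introduction}
Set-based state estimation and reachability analysis propagate uncertainty through long sequences of set operations, so the growth of the representation under each operation matters. Wang, Qiu, Yao and Lam \cite{source} gave formulas for nine operations on spectrahedral shadows. Among them is the Minkowski-Firey $L_p$ sum \cite{firey,lyz}, with which they compute exactly some reachable sets that had previously been approximated by ellipsoids \cite{halder}.

The $L_p$ sum is the only one of these operations whose output can be exponentially longer than its input. Throughout the paper, $p=a/b>1$ is a fraction in lowest terms and
\[
q=1-1/p=(a-b)/a,\qquad \ell=\lceil\log_2a\rceil .
\]
For summands of sizes $s_1$ and $s_2$, the formula in \cite[Proposition 6]{source} uses one block of size $s_1+s_2+2$ and $2(2^\ell-1)$ blocks of size $3$. Its \emph{overhead}, by which we mean the size of the result minus the total size of the summands, is $6\cdot2^\ell-4$. This paper asks how small the overhead of an exact representation can be.

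\subsection{Existing Representations of Rational Powers}
An $L_p$ sum of $N$ sets can be written with $N$ constraints of the form $0\le w\le x^q$. The construction in \cite{source} represents them by the tower of variables in \cite{bental}. Constructions of logarithmic size are known \cite{morenko,sagnol,jwang}; see \cite{blanco} for more general power cones. In particular, $\ell$ blocks of size $2$ suffice for each constraint \cite{morenko,jwang}, which gives overhead $2N\ell+O(N)$. Merging these blocks along the lines of Reznick's sums of squares \cite{reznick} gives $N(\ell+2)$, as Lemma \ref{lem:power} shows. We know of no better earlier bound for general $p$.

As for lower bounds, J.~Wang \cite{jwang} proved that $\ell$ blocks are necessary for one constraint within the class of \emph{simple} second-order cone representations. For arbitrary linear matrix inequalities (LMIs), the degree bound of Fawzi and Safey El Din \cite{fsed} gives only the order $\sqrt\ell$ for one constraint. Sturm's error bound \cite{sturm} restricts the magnitude of an exponent, but not its denominator.

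\subsection{Overview}
All summands below contain the origin, and $\rho(x)=x^{1/2+o(1)}$ is the function defined in \eqref{eq:rho}. We prove the following results.
\begin{enumerate}
\item (Two summands) The $L_p$ sum of two bounded shadows has an exact representation with overhead $\ell+O(\rho(\ell))$, computable in polynomial time (Proposition \ref{prop:two}). For unbounded summands in $\R^n$, a further $2n+2$ suffices.
\item (Comparable summands) Suppose that $N$ compact shadows satisfy $\cS_i\subseteq D\cS_j$ for all $i,j$, and that $1+1/D\le p\le D$. Then overhead $O(\rho(N\ell)+N\log(N\ell D))$ suffices (Proposition \ref{prop:many}). For fixed $N$ and $D$, this is about the square root of the earlier bounds. It applies to $L_p$ sums of centered ellipsoids.
\item (Lower bounds) For every $p$ and all sizes $s_1,s_2\ge2$, some pair of simplices needs overhead $\ell-3$, and these costs add up over several sums (Proposition \ref{prop:lower}). Thus the leading term in 1) is optimal, including its constant. Rectangles show that the exponent $1/2$ in 2) is optimal (Proposition \ref{prop:rect}).
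\end{enumerate}
Section \ref{sec:upper} proves the upper bounds. The idea is to replace $M$ quadratic constraints by a single LMI of size about $\sqrt M$. This LMI does not enforce the individual constraints, but it enforces every nearly uniform combination of them. We then arrange the computation of $x^q$ so that only such combinations are needed. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:reach} treats reachable sets.

\section{Preliminaries}
\subsection{Notations}
We write $\log$ for the binary logarithm and $\ln$ for the natural one. Inequalities and powers of vectors are taken componentwise. The symbol $\oplus$ denotes the Minkowski sum, and $X\succeq0$ means that $X$ is positive semidefinite. Denominators refer to lowest terms. All constants in $O(\cdot)$ are absolute.

\subsection{Set Representations}
\begin{Def}
A \emph{spectrahedral shadow of size $s$} is a set
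\[
\cS=\{x\in\R^n:\ \exists y,\ \Lambda+\textstyle\sum_ix_iA_i+\sum_jy_jB_j\succeq0\}
\]
with real symmetric $s\times s$ matrices $\Lambda,A_i,B_j$. As usual for semidefinite lifts \cite{gpt}, linear equations in $(x,y)$ are allowed and are not counted. The least possible size is $\sz(\cS)$.
\end{Def}

A \emph{system} is a list of LMIs and linear equations, possibly with auxiliary variables. Its size is the sum of the sizes of its LMIs, where a scalar inequality has size $1$. If $\cS$ has nonempty interior, the solutions of the equations project onto $\R^n$. The equations can then be eliminated by substitution, which gives the equation-free format of \cite{source} with the same size.

\begin{Def}[\cite{lyz}]
The \emph{Minkowski-Firey $L_p$ sum} of two convex sets containing the origin is
\[
\cS_1+_p\cS_2=\bigcup_{0\le\tau\le1}\big((1-\tau)^q\cS_1\oplus\tau^q\cS_2\big).
\]
\end{Def}

For compact summands with support functions $\sigma_1,\dots,\sigma_N$, the set $\cS_1+_p\dots+_p\cS_N$ is compact and convex, with support function $(\sum_i\sigma_i^p)^{1/p}$ \cite{firey,lyz}. For a set $\cQ$ of nonnegative vectors in $\R^N$, put
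\begin{align*}
\cX(\cQ)&=\textstyle\bigcup_{\mu\in\cQ}(\mu_1\cS_1\oplus\dots\oplus\mu_N\cS_N),\\
\cQ_N&=\{\mu\in\R^N:\ \mu\ge0,\ \textstyle\sum_i\mu_i^{1/q}\le1\}.
\end{align*}
Since $\mu_i\cS_i$ grows with $\mu_i$, we have $\cS_1+_p\cS_2=\cX(\cQ_2)$. The following homogenization is standard. Its last part uses a device of Netzer and Sinn \cite{netzer}.

\begin{Lem}[Coefficient sets]\label{lem:coef}
Let $\cS_1,\dots,\cS_N\subseteq\R^n$ be nonempty shadows of sizes $s_i$, and let $\cQ$ be a shadow of size $s_0$ in the nonnegative orthant. If the $\cS_i$ are bounded, then $\sz(\cX(\cQ))\le s_0+\sum_is_i$. In general, this holds after adding $N(n+1)$.
\end{Lem}
\begin{Pro}
Impose $\mu\in\cQ$ and substitute $x^N=x-\sum_{i<N}x^i$. On $x^i$ impose the system of $\cS_i$ with all constant terms multiplied by $\mu_i$. For $\mu_i>0$ this says $x^i\in\mu_i\cS_i$. For $\mu_i=0$, the value $x^i=0$ is feasible, and every feasible $x^i$ satisfies $\cS_i+tx^i\subseteq\cS_i$ for all $t\ge0$. This forces $x^i=0$ if $\cS_i$ is bounded. Otherwise add
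\[
\begin{bmatrix}\mu_i&(x^i)^T\\x^i&\gamma_iI_n\end{bmatrix}\succeq0
\]
with a new variable $\gamma_i$. This forces $x^i=0$ when $\mu_i=0$ and is no restriction when $\mu_i>0$.
\end{Pro}

\begin{Exam}
The extra blocks cannot simply be dropped. For $\cS_1=\R\times\{0\}$ and $\cS_2=\{0\}\times[0,1]$, the only point of $\cS_1+_p\cS_2$ with second coordinate $1$ is $(0,1)$. Homogenization alone, as used in \cite[Proposition 6]{source}, also admits $(1,1)$.
\end{Exam}

\subsection{Known Results}
We use three results from the literature.
\begin{enumerate}
\item[(K1)] (Mediated sets, \cite[Theorem 18]{jwang}; see also \cite{morenko}.) Let $\theta\in(0,1)$ have denominator at most $2^k$. One can compute in polynomial time a set $E\subset(0,1)$ of at most $k$ rationals, containing $\theta$, such that each $e\in E$ is the midpoint of two points $e^-<e^+$ of $E\cup\{0,1\}$.
\item[(K2)] (Behrend \cite{behrend}.) There is a constant $c>0$ such that, for every $m\ge1$, some $W\subseteq\{1,\dots,m\}$ with $|W|\ge m2^{-c\sqrt{\log m}}$ contains no nonconstant three-term arithmetic progression. The construction takes time polynomial in $m$.
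\item[(K3)] (\cite[Theorem 1]{fsed}.) Let $\cS$ be a convex body with the origin in its interior. If $\delta$ is the least degree of a nonzero polynomial vanishing on the boundary of its polar, then $\sz(\cS)\ge\sqrt{\log\delta}$.
\end{enumerate}
With the constant of (K2), define
\begin{equation}\label{eq:rho}
\rho(x)=\sqrt x\;2^{c\sqrt{\log x}},\qquad x\ge1 .
\end{equation}
Running times count bit operations on rational input, with $p$ written in binary.

\section{Exact Representations}\label{sec:upper}
\subsection{One Power Constraint}
For rational $\theta\in[0,1]$, let
\[
\cP(\theta)=\{(x,w):\ x\ge0,\ 0\le w\le x^\theta\},
\]
where $0^0=1$. The next lemma puts (K1) in Gram matrix form, following \cite{reznick}.

\begin{Lem}[One block]\label{lem:power}
If $\theta$ has denominator at most $2^k$, where $k\ge1$, then $\sz(\cP(\theta))\le k+2$.
\end{Lem}
\begin{Pro}
For $\theta\in\{0,1\}$, three scalar inequalities suffice. Otherwise take $E$ from (K1) and a matrix $X\succeq0$ indexed by $E\cup\{0,1\}$, with
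\[
X_{00}=1,\ \ X_{11}=x,\ \ X_{\theta\theta}=w,\ \ X_{ee}=X_{e^-e^+}\ (e\in E).
\]
Given $(x,w)\in\cP(\theta)$, put $x_0=w^{1/\theta}\le x$. Take $X_{ef}=x_0^{(e+f)/2}$ and then increase $X_{11}$ to $x$. This is a solution.

Conversely, given a solution and $\epsilon>0$, put $r_e=X_{ee}/(x+\epsilon)^e$. Then $r_0,r_1\le1$ and $r_e^2\le r_{e^-}r_{e^+}$ for $e\in E$. If $\max_er_e>1$, the smallest maximizer violates this inequality. Hence $0\le w\le(x+\epsilon)^\theta$, and we let $\epsilon\to0$.
\end{Pro}

\subsection{Many Constraints in One LMI}
The pattern used next is that of Ruzsa and Szemer\'edi \cite{rs}. Progression-free sets are used in a related way to isolate products in fast matrix multiplication \cite{cw}.

\begin{Lem}[Packing]\label{lem:pack}
Partition $\{1,\dots,M\}$ into $G$ groups, give each group one variable, and let $g_j$ denote the variable of the group containing $j$. There is a system of size $O(G+\rho(M))$ in these variables and $y,z\in\R^M$ such that, whenever all $g_j>0$,
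\begin{enumerate}
\item it is feasible if $z_j=y_j^2/g_j$ for all $j$;
\item every solution satisfies $\sum_j\lambda_j(z_j-y_j^2/g_j)\ge0$ for all $\lambda$ with $\max_j|\lambda_j-1|\le1/M$.
\end{enumerate}
\end{Lem}
\begin{Pro}
Take $W$ from (K2) with $m=\lceil\sqrt M\rceil$. Split the groups into $C\le G+M/|W|$ pieces with at most $|W|$ elements each, and number the pieces $1,\dots,C$. Let $c_j$ be the number of the piece containing $j$. Choose labels $\omega_j\in W$ that are distinct within each piece.

Define a matrix $Y$ with $C$ columns, whose rows are indexed by the distinct pairs among
\[
j^-=(c_j-\omega_j,-),\qquad j^+=(c_j+\omega_j,+).
\]
Put $y_j$ in positions $(j^-,c_j)$ and $(j^+,c_j)$, and zeros elsewhere. No position is used twice. Let $\Gamma$ be the diagonal matrix with $\Gamma_{c_jc_j}=g_j$. The system is
\[
\begin{bmatrix}Z&Y\\Y^T&\Gamma\end{bmatrix}\succeq0,\qquad
Z_{j^-j^+}=z_j,\qquad \tr Z=2\sum_jz_j .
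\]
Suppose that rows $j^-$ and $j^+$ are both occupied in column $c'$. Then $c'-\omega'=c_j-\omega_j$ and $c'+\omega''=c_j+\omega_j$ for some $\omega',\omega''\in W$. Thus $\omega'+\omega''=2\omega_j$, so $\omega'=\omega''=\omega_j$ and $c'=c_j$. Consequently, $Z^0=Y\Gamma^{-1}Y^T$ satisfies
\[
Z^0_{j^-j^+}=y_j^2/g_j,\qquad \tr Z^0=2\sum_jy_j^2/g_j .
\]
Taking $Z=Z^0$ proves 1).

For any solution, $R=Z-Z^0\succeq0$ by the Schur complement. The errors $\epsilon_j=z_j-y_j^2/g_j$ are off-diagonal entries of $R$, so $|\epsilon_j|\le\frac12\tr R$. Also $\sum_j\epsilon_j=\frac12\tr R$. Therefore
\[
\textstyle\sum_j\lambda_j\epsilon_j\ge\frac12\big(1-\sum_j|\lambda_j-1|\big)\tr R\ge0 .
\]

\textit{Complexity:} $Y$ has at most $2(C+m)$ rows, so the size is at most $3C+2m=O(G+\rho(M))$.
\end{Pro}

For the next two lemmas, fix integers $N,K\ge1$ and put
\begin{equation}\label{eq:eta}
\eta=1/(10NK^2).
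\end{equation}
A triple $(u,v,w)$ of vectors in $\R^N$ is \emph{$\theta$-tight} if $u,v>0$, $|\ln(u_i/v_i)|\le\eta$ and $w_i=u_i^\theta v_i^{1-\theta}$ for all $i$.

\begin{Lem}[Dyadic means]\label{lem:dyadic}
Let $\alpha=\sum_{j=1}^K\alpha_j2^{-j}$ with $\alpha_j\in\{0,1\}$. There is a shadow $\cD(\alpha)$ of size $O(N+\rho(NK))$ containing all $\alpha$-tight triples, with the following property. If $(u,v,w)\in\cD(\alpha)$ and $v>0$, then $u>0$, $|\ln(u_i/v_i)|\le2\eta$ for all $i$, and
\[
\textstyle\sum_ih_iw_i\le\sum_ih_iu_i^\alpha v_i^{1-\alpha}
\]
for every $h>0$ with $\max_i|\ln h_i|\le3\eta$.
\end{Lem}
\begin{Pro}
Impose $u\le(1+2\eta)v$ and $v\le(1+2\eta)u$. These hold for tight triples and give the first two conclusions. Introduce variables $t_{ij}$, $0\le j\le K$, with $t_{i0}=w_i$ and $t_{iK}=v_i$. For $j\ge1$, let $g_{ij}=u_i$ if $\alpha_j=1$ and $g_{ij}=v_i$ otherwise. Apply Lemma \ref{lem:pack}, with $M=NK$ and $G\le2N$, to
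\[
y_{ij}=2^{-j/2}t_{i,j-1},\qquad z_{ij}=2^{-j}t_{ij}.
\]
For $u,v>0$, define $t^*_{iK}=v_i$ and $t^*_{i,j-1}=(t^*_{ij}g_{ij})^{1/2}$. Each $t^*_{ij}$ lies between $u_i$ and $v_i$, and $t^*_{i0}=u_i^\alpha v_i^{1-\alpha}$. The choice $t=t^*$ shows that tight triples are feasible.

Now take any solution with $v>0$. Put $\Delta_{ij}=t_{ij}-t^*_{ij}$ and $r_{ij}=t^*_{i,j-1}/g_{ij}$. Then $|\ln r_{ij}|\le2\eta$, and expanding the square gives
\[
t_{ij}-t_{i,j-1}^2/g_{ij}\le\Delta_{ij}-2r_{ij}\Delta_{i,j-1}.
\]
Let $\lambda_{i0}=h_i$ and $\lambda_{ij}=\lambda_{i,j-1}/r_{ij}$. We have $|\ln\lambda_{ij}|\le5K\eta=1/(2NK)$, so $|\lambda_{ij}-1|\le1/(NK)$. Lemma \ref{lem:pack} yields
\begin{align*}
0&\le\sum_i\sum_{j=1}^K\big(2^{-j}\lambda_{ij}\Delta_{ij}-2^{1-j}\lambda_{i,j-1}\Delta_{i,j-1}\big)\\
&=-\sum_ih_i\Delta_{i0},
\end{align*}
because $\Delta_{iK}=0$. This is the required inequality.

\textit{Complexity:} We added $2N$ scalar inequalities to the system of Lemma \ref{lem:pack}. To obtain rational data, apply that lemma separately to even and odd $j$, with the factors $2^{-\lfloor j/2\rfloor}$ and $4^{-\lfloor j/2\rfloor}$. The even inequality plus half of the odd one is the inequality used above.
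\end{Pro}

\begin{Lem}[Rational means]\label{lem:rational}
Let $\theta\in[0,1]$ have denominator at most $2^K$. There is a shadow $\cR(\theta)$ of size $O(N+\rho(NK))$ containing all $\theta$-tight triples, such that every $(u,v,w)\in\cR(\theta)$ with $u,v>0$ satisfies
\[
\textstyle\sum_ih_iw_i\le\sum_ih_iu_i^\theta v_i^{1-\theta}
\]
for every $h>0$ with $\max_i|\ln h_i|\le\eta$.
\end{Lem}
\begin{Pro}
By exchanging $u$ and $v$, assume $\theta\le1/2$. If $\theta$ is dyadic, use $\cD(\theta)$. Otherwise multiply its numerator and denominator by a power of $2$ to write $\theta=n_1/n_2$ with $2^K<n_2<2^{K+1}$. The numbers $\alpha=n_1/2^K$ and $\beta=2-n_2/2^K$ lie in $(0,1)$ and satisfy $\alpha+\theta\beta=2\theta$. With new vectors $y,z$, impose
\[
(u,v,y)\in\cD(\alpha),\ \ (w,v,z)\in\cD(\beta),\ \
\begin{bmatrix}y_i&w_i\\w_i&z_i\end{bmatrix}\succeq0 .
\]
For $u,v>0$, put $x_i=u_i/v_i$ and
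\[
w_i^*=v_ix_i^\theta,\qquad y_i^*=v_ix_i^\alpha,\qquad z_i^*=v_ix_i^{\theta\beta}.
\]
Since $y_i^*z_i^*=(w_i^*)^2$, these values show that tight triples are feasible.

In any solution with $u,v>0$, Lemma \ref{lem:dyadic} gives $w>0$ and $|\ln x_i|\le2\eta$. Hence the weights $h_iw_i^*/y_i^*$ and $h_iw_i^*/z_i^*$ are admissible in that lemma. We apply the arithmetic-geometric mean inequality, then the lemma, and then the concavity of $t^\beta$:
\begin{align*}
2\sum_ih_iw_i&\le\sum_ih_iw_i^*\big(y_i/y_i^*+z_i/z_i^*\big)\\
&\le\sum_ih_iw_i^*\big(1+(w_i/w_i^*)^\beta\big)\\
&\le(2-\beta)\sum_ih_iw_i^*+\beta\sum_ih_iw_i .
\end{align*}
The claim follows since $\beta<2$.

\textit{Complexity:} The system consists of two systems from Lemma \ref{lem:dyadic} and $N$ blocks of size $2$.
\end{Pro}

\subsection{Minkowski-Firey $L_p$ Sums}
\subsubsection{Two summands}
The set $\cQ_2$ involves the two powers $\tau^q$ and $(1-\tau)^q$. We fold it along its axis of symmetry, a familiar step in extended formulations \cite{kp}. After this, $1-\tau$ stays away from zero, and Lemma \ref{lem:rational} can handle its power.

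\begin{Propos}[Two summands]\label{prop:two}
Let $\cS_1,\cS_2\subseteq\R^n$ be bounded shadows of sizes $s_1,s_2$ that contain the origin. For every rational $p>1$,
\[
\sz(\cS_1+_p\cS_2)\le s_1+s_2+\ell+O(\rho(\ell)).
\]
Without boundedness, this holds after adding $2n+2$. A representation within the bound is computable in polynomial time.
\end{Propos}
\begin{Pro}
By Lemma \ref{lem:coef}, it suffices to represent $\cQ_2$. Use Lemma \ref{lem:rational} with $N=1$ and $K=\ell$, and put $d=\lceil\log(1/\eta)\rceil$. Write $2^dq=i+\theta$ with an integer $0\le i<2^d$ and $\theta\in[0,1)$. The denominator of $\theta$ is at most $a$. Consider the system
\begin{gather*}
(1-\tau,u)\in\cP((i+1)/2^d),\quad(1-\tau,v)\in\cP(i/2^d),\\
u,v\ge\tfrac12,\quad(u,v,\nu_1)\in\cR(\theta),\quad(\tau,\nu_2)\in\cP(q),\\
0\le\mu_1\le\nu_1,\quad0\le\mu_2\le\nu_1,\quad\mu_1+\mu_2\le\nu_1+\nu_2 .
\end{gather*}
We show that its projection onto $\mu$ is $\cQ_2$.

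For $\tau\in[0,1/2]$, give $u$ and $v$ the largest values allowed by the first line. Then $u,v\ge1/2$ and $|\ln(u/v)|\le2^{-d}\ln2\le\eta$. So $\nu=((1-\tau)^q,\tau^q)$ is feasible, and $\nu_1\ge\nu_2$. Every $\mu\in\cQ_2$ is bounded above by $(\nu_1,\nu_2)$ or $(\nu_2,\nu_1)$ for some such $\tau$, and is therefore feasible.

Conversely, every solution has $\tau\in[0,1]$, $0\le\nu_2\le\tau^q$ and
\[
0\le\nu_1\le u^\theta v^{1-\theta}\le(1-\tau)^q .
\]
Thus $\nu\in\cQ_2$. By symmetry, assume $\mu_1\ge\mu_2$. If $\mu_2\le\nu_2$, then $\mu\le\nu$ and $\mu\in\cQ_2$. Otherwise let $\epsilon=\mu_2-\nu_2>0$, so that $\nu_2<\mu_1\le\nu_1-\epsilon$. The function $\psi(t)=t^{1/q}$ is convex and increasing, whence
\[
\psi(\mu_2)-\psi(\nu_2)\le\psi(\mu_1+\epsilon)-\psi(\mu_1)\le\psi(\nu_1)-\psi(\mu_1).
\]
Again $\mu\in\cQ_2$.

\textit{Complexity:} The set $\cP(q)$ has size at most $\ell+2$. All other constraints have total size $O(d+\rho(\ell))=O(\rho(\ell))$. Each ingredient is built in time polynomial in $\ell$.
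\end{Pro}

\subsubsection{Comparable summands}
For comparable summands, no coefficient needs to approach zero. We also factor $q=q_1q_2$, where $q_1$ has few binary digits and $q_2$ is close to $1$. The multipliers of the $N$ constraints with exponent $q_2$ are then nearly equal, so these constraints can be packed together.

\begin{Propos}[Comparable summands]\label{prop:many}
Let $N,D\ge2$ be integers and let $p$ be rational with $1+1/D\le p\le D$. Let $\cS_1,\dots,\cS_N$ be compact shadows of sizes $s_i$ that contain the origin and satisfy $\cS_i\subseteq D\cS_j$ for all $i,j$. Then
\begin{multline*}
\sz(\cS_1+_p\dots+_p\cS_N)\\
\le\textstyle\sum_is_i+O\big(\rho(N\ell)+N\log(N\ell D)\big).
\end{multline*}
Given $D$, a representation within the bound is computable in time polynomial in $D$ and the input length.
\end{Propos}
\begin{Pro}
Put $L=\lceil\log N+D\log D\rceil$ and $d_0=\lceil\log(D+1)\rceil$, so that $q\ge2^{-d_0}$. Let $d$ be the least positive integer with
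\[
2^d\ge20LN(\ell+d+d_0)^2 .
\]
Then $d+d_0=O(\log(N\ell D))$. With $K=\ell+d+d_0$ in \eqref{eq:eta}, we have $2^{1-d}L\le\eta$. Define
\[
q_1=\frac{\lceil2^{d+d_0}q\rceil}{2^{d+d_0}},\quad q_2=\frac q{q_1},\quad\theta=1-2^d(1-q_2).
\]
Here $q_1\le1$ and $0\le1-q_2\le2^{-d}$. Hence $\theta\in[0,1]$, its denominator is at most $a2^{d+d_0}\le2^K$, and $q_2=\theta+(1-\theta)(1-2^{-d})$.

Let $\cQ'$ be the projection onto $\mu$ of the system
\begin{gather*}
\textstyle\sum_i\tau_i=1,\quad\tau_i,v_i,w_i\in[2^{-L},1],\quad(\tau,v,w)\in\cR(\theta),\\
(\tau_i,v_i)\in\cP(1-2^{-d}),\quad(w_i,\mu_i)\in\cP(q_1).
\end{gather*}
Let $\cQ''$ be the convex hull of the compact set of all $\tau^q$ with $\sum_i\tau_i=1$ and $\tau_i\ge2^{-L}$. We claim that
\begin{equation}\label{eq:sandwich}
\cQ''\subseteq\cQ'\subseteq\cQ_N .
\end{equation}
For $\tau$ as in the definition of $\cQ''$, take $v=\tau^{1-2^{-d}}$, $w=\tau^{q_2}$ and $\mu=\tau^q$. Since $|\ln(\tau_i/v_i)|\le2^{-d}L\le\eta$, the triple $(\tau,v,w)$ is $\theta$-tight. This gives the first inclusion, because $\cQ'$ is convex.

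For any solution, put $h_i=w_i^{1/q_2-1}$ and $H=\sum_iw_i^{1/q_2}$. Then $|\ln h_i|\le2^{1-d}L\le\eta$. Lemma \ref{lem:rational} and H\"older's inequality give
\[
H=\sum_ih_iw_i\le\sum_ih_i\tau_i^{q_2}\le H^{1-q_2}\Big(\sum_i\tau_i\Big)^{q_2}=H^{1-q_2}.
\]
So $\sum_i\mu_i^{1/q}\le H\le1$, which proves \eqref{eq:sandwich}.

The sets $\cX(\cQ'')$ and $\cX(\cQ_N)$ are compact and convex. Their support functions are the maxima of $\sum_i\mu_i\sigma_i$ over $\cQ''$ and $\cQ_N$. In any fixed direction, the numbers $\sigma_i$ are either all zero, or all positive with ratios at most $D$. In the second case, the maximum over $\cQ_N$ is $(\sum_i\sigma_i^p)^{1/p}$ by H\"older's inequality. It is attained at $\mu=\tau^q$, where
\[
\tau_i=\sigma_i^p\Big/\sum_j\sigma_j^p\ \ge\ \frac1{ND^p}\ \ge\ 2^{-L}.
\]
This $\mu$ belongs to $\cQ''$. Both sets therefore equal the $L_p$ sum, and so does $\cX(\cQ')$ by \eqref{eq:sandwich}. Apply Lemma \ref{lem:coef} to $\cQ'$.

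\textit{Complexity:} The size of $\cQ'$ is $O(N(d+d_0)+\rho(NK))$. If $K\le2\ell$, then $\rho(NK)=O(\rho(N\ell))$. Otherwise $\rho(NK)=O(NK)=O(N(d+d_0))$. The system is built in time polynomial in $N$, $\ell$ and $L$.
\end{Pro}

\begin{Rema}
The sets $\cQ_2$ and $\cQ'$ have nonempty interior. Thus, if the summands are given in the equation-free format of \cite{source}, both propositions return that format within the same bounds.
\end{Rema}

\begin{Exam}
For $p=1.15=23/20$ we have $\ell=5$. The overhead in \cite{source} is $188$, while two copies of Lemma \ref{lem:power} give $14$. Packing does not help at this scale. Its advantage is asymptotic and needs large $\ell$.
\end{Exam}

\section{Limits of Exact Order Reduction}\label{sec:lower}
The bounds in this section hold for all representations, with arbitrary real coefficients and any number of auxiliary variables.

\subsection{Reduction to Monomials}
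We turn an arbitrary LMI of size $s$ into sums of squares that use at most $s$ monomials. The duality step is the factorization argument of \cite{gpt}. Real closed fields with infinitesimals were used to study shadows in \cite{scheiderer,bkt}.

Let $\F$ be the real closed field of Hahn series $\sum_\gamma c_\gamma t^\gamma$ with real coefficients and exponents in the lexicographically ordered group $\mathbb Q^r$. The variables $t_1,\dots,t_r$ are positive infinitesimals. For elements of $\F$, we write $o(1)$ for an infinitesimal. For positive $\lambda\in\R^r$, the substitution $T_\lambda:t^\gamma\mapsto\lambda^\gamma t^\gamma$ is an automorphism of the ordered field $\F$ that fixes $\R$. For a shadow $\cS$, let $\cS_\F$ be the set defined over $\F$ by the same formula. By the Tarski transfer principle, it does not depend on the formula.

Fix $x\in\cS_\F$. A real-valued function $f(\lambda)$ is a \emph{limit slack at $x$} if some affine function $\varphi$ with coefficients in $\F$ has minimum $0$ on $\cS_\F$ and satisfies
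\[
\varphi(T_\lambda x)=f(\lambda)+o(1)\quad\text{for every }\lambda>0 .
\]
For finite $E\subset\mathbb Q^r$, an \emph{$E$-sum of squares} is a sum of squares of real linear combinations of the monomials $\lambda^{e/2}$, $e\in E$.

\begin{Lem}[Monomial basis]\label{lem:mono}
If $\cS$ has size $s$ and $x\in\cS_\F$, there is a set $E$ with $|E|\le s$ such that every limit slack at $x$ is an $E$-sum of squares.
\end{Lem}
\begin{Pro}
Let $\mathcal A$ be the affine hull of the real solutions of the system, including the auxiliary variables. The kernel of the pencil at a relative interior solution lies in its kernel at every solution, and hence at every point of $\mathcal A$. Removing this kernel gives a pencil $M$ on $\mathcal A$, of size $s'\le s$, that has the same solutions and is positive definite somewhere. By strong duality, every real affine $\varphi$ with minimum $0$ on $\cS$ equals $\tr(BM)$ on $\mathcal A$ for some $B\succeq0$. This statement transfers to $\F$.

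Choose $(x,y)\in\mathcal A_\F$ with $M(x,y)=VV^T$, where $V\in\F^{s'\times s'}$. Filter the real span of the rows of $V$ by the least exponent that occurs in a vector. The leading coefficient embeds each successive quotient into $\R^{s'}$. A basis adapted to the filtration therefore consists of at most $s$ vectors
\[
t^{\gamma_i}(c_i+o(1)),\qquad c_i\in\R^{s'},
\]
in which the $c_i$ belonging to the same exponent are linearly independent. It follows that the vector functions $\lambda^{\gamma_i}c_i$ are linearly independent over $\R$. Put $E=\{2\gamma_i\}$.

Let $\varphi$ give the limit slack $f$, and write its matrix as $B=U^TU$. Since $M$ and $\mathcal A$ have real coefficients, $\varphi(T_\lambda x)$ is the squared Frobenius norm of $U\,T_\lambda(V)$. Thus
\begin{equation}\label{eq:sos}
\varphi(T_\lambda x)=\sum_k\Big\|\sum_iu_{ki}\big(\lambda^{\gamma_i}c_i+o(1)\big)\Big\|^2
\end{equation}
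with $u_{ki}\in\F$ independent of $\lambda$. Suppose that $u=\max|u_{ki}|$ exceeds every real number. Divide \eqref{eq:sos} by $u^2$ and discard infinitesimals. The left side becomes zero for every $\lambda$, and we obtain a nontrivial real relation among the functions $\lambda^{\gamma_i}c_i$. This is a contradiction. Hence each $u_{ki}$ is a real number plus $o(1)$. Discarding infinitesimals in \eqref{eq:sos} expresses $f$ as an $E$-sum of squares.
\end{Pro}

We use the usual Newton polytope property: the points $e$ that actually occur in an $E$-sum of squares $f$ have the same convex hull as the exponents of $f$. Indeed, a vertex $e$ of the first hull is not a midpoint of two distinct occurring points, so the coefficient of $\lambda^e$ in $f$ is positive.

The next lemma extends the determinant bound of \cite[Theorem 11]{jwang} from mediated sets to arbitrary Gram matrices. Similar determinant estimates appear in additive combinatorics \cite{lev}. Put
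\[
f_q(\lambda)=1-q+q\lambda-\lambda^q .
\]

\begin{Lem}[Number of monomials]\label{lem:count}
If $E\subset\mathbb Q$ and $f_q$ is an $E$-sum of squares, then $0\in E$ and $|E\cap[0,1]|\ge\ell+1$. If also $q\in E$, then $|E\cap[0,1]|\ge\ell+2$.
\end{Lem}
\begin{Pro}
By the Newton polytope property, $0,1\in E$ and we may replace $E$ by $E\cap[0,1]$. Write $f_q=\sum_{e,e'}G_{ee'}\lambda^{(e+e')/2}$ with $G\succeq0$. Since $f_q(1)=0$, we have $G\mathbf1=0$.

Let $\chi_e$ be the unit vectors of $\R^E$. Let $\mathcal L$ be the span of the vectors
\begin{equation}\label{eq:rel}
(\chi_{e_1}-\chi_{e_3})+(\chi_{e_2}-\chi_{e_4}),\qquad e_1+e_2=e_3+e_4 .
\end{equation}
Since $\lambda^q$ occurs in $f_q$, there are $g,g'\in E$ with $g+g'=2q$. Group the terms of the identity $\sum G_{ee'}(\chi_e+\chi_{e'})=0$ by the value of $e+e'$. Within a group, the vectors agree modulo $\mathcal L$, and the scalars add up to the corresponding coefficient of $f_q$. Hence
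\[
z=\chi_g+\chi_{g'}-2(1-q)\chi_0-2q\chi_1\in\mathcal L .
\]
Choose a basis of $\mathcal L$ among the vectors \eqref{eq:rel}, and write it as the $m$ rows of a matrix. Every vector in $\mathcal L$ is orthogonal to $\mathbf1$ and to $(e)_{e\in E}$, so no nonzero one is supported on $\{0,1\}$. Therefore $m\le|E|-2$, and some $m$ columns outside $\{0,1\}$ have a nonzero determinant $\Delta$. We take $\Delta=1$ if $m=0$.

Splitting each row as in \eqref{eq:rel} writes $\Delta$ as a sum of $2^m$ minors of incidence matrices of directed graphs. Each minor is $0$ or $\pm1$, so $|\Delta|\le2^{|E|-2}$. The entries of $z$ in the chosen columns are integers. By Cramer's rule, $\Delta z$ is an integer combination of the rows. Thus $2q\Delta$ is an integer, and $a\le2|\Delta|\le2^{|E|-1}$.

If $q\in E$, take $g=g'=q$ and apply the same argument to $z/2$. Then $q\Delta$ is an integer, and $a\le2^{|E|-2}$.
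\end{Pro}

As a first consequence, we obtain the exact size of the auxiliary set in \cite[Lemma 5]{source}.

\begin{Coro}
$\sz(\cP(q))=\ell+2$.
\end{Coro}
\begin{Pro}
At the point $(x,w)=(t,t^q)$, the affine functions $1-q+qx/t-w/t^q$ and $w/t^q$ give the limit slacks $f_q$ and $\lambda^q$. The second forces $q\in E$ in Lemma \ref{lem:mono}. Apply Lemmas \ref{lem:count} and \ref{lem:power}.
\end{Pro}

\subsection{General Summands}
\begin{Propos}[Worst-case size]\label{prop:lower}
For $1\le j\le k$, let $p_j>1$ be rational with numerator $a_j$, put $\ell_j=\lceil\log a_j\rceil$, and let $s_j,s_j'\ge2$ be integers. In a space of suitable dimension, there are simplices $\cS_j,\cS_j'$ of sizes $s_j,s_j'$, all containing the origin, such that
\[
\sz\Big(\bigoplus_{j=1}^k(\cS_j+_{p_j}\cS_j')\Big)\ge1+\sum_{j=1}^k(s_j+s_j'+\ell_j-4).
\]
In particular, one $L_p$ sum can require overhead at least $\ell-3$.
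\end{Propos}
\begin{Pro}
Use standard simplices $\{x\ge0:\sum_ix_i\le1\}$ of dimensions $s_j-1$ and $s_j'-1$, placed on pairwise disjoint sets of coordinates. The set in question is then a Cartesian product of $k$ factors. Omitting the index $j$, a factor is
\[
\{(x,x')\ge0:\ \alpha^{1/q}+\beta^{1/q}\le1\},
\]
where $\alpha=\sum_ix_i$ and $\beta=\sum_ix_i'$.

We choose a point over $\F$. Give each factor its own variable $t$. Give each coordinate other than $x_1,x_1'$ a further variable $t'$ of its own, and set that coordinate equal to $tt'$. Determine $x_1,x_1'$ by $\alpha=(1-t)^q$ and $\beta=t^q$. Both are positive because $q<1$. Let $E$ be the set that Lemma \ref{lem:mono} gives for this point of the product.

By H\"older's inequality and transfer, the affine function
\[
\varphi=t^{-1}\big(1-(1-t)^{1-q}\alpha-t^{1-q}\beta\big)
\]
is nonnegative on the product, and it vanishes at our point. If $\lambda$ is the factor by which $t$ is scaled, its value at the scaled point is
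\[
t^{-1}\big(1-(1-t)^{1-q}(1-\lambda t)^q-t\lambda^q\big)=f_q(\lambda)+o(1).
\]
By the Newton polytope property and Lemma \ref{lem:count}, $E$ contains the origin and at least $\ell_j$ further points on the coordinate axis of the variable $t$ of factor $j$.

Each coordinate that was set to $tt'$, divided by $tt'$, gives the limit slack $\lambda\lambda'$. So $E$ contains the exponent vector of $tt'$. These $\sum_j(s_j+s_j'-4)$ vectors are distinct and lie on no coordinate axis. Counting the points of $E$ proves the bound.
\end{Pro}

\begin{Rema}
Sizes add under Minkowski sums, so Proposition \ref{prop:two} matches this bound up to $O(\sum_j\rho(\ell_j))$. The simplices are not full-dimensional and are described with equations. For $k=1$ and equal sizes, we can border each pencil by a row and column that have a zero diagonal entry and carry the coordinates that must vanish. This removes the equations and adds $1$ to each size. Hence overhead $\ell-5$ is necessary in the equation-free format as well.
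\end{Rema}

\subsection{Comparable Summands}
\begin{Propos}[Rectangles]\label{prop:rect}
Let $c_1,\dots,c_N\in[1,2]$ be distinct, let $\cS_i=[-1,1]\times[-c_i,c_i]$, and let $\cX=\cS_1+_p\dots+_p\cS_N$. Then
\[
\sz(\cX)\ge\sqrt{(N-1)\log b}.
\]
If $3/2\le p\le2$ and $2\le N\le\ell$, then $\sz(\cX)=(N\ell)^{1/2+o(1)}$ as $\ell\to\infty$.
\end{Propos}
\begin{Pro}
We may assume $b\ge2$. For $u>0$, the support function of $\cX$ in the direction $(u,1)$ is
\[
w(u)=\Big(\sum_i(u+c_i)^{a/b}\Big)^{b/a}.
\]
Let $f\ne0$ be a polynomial of degree $\delta$ that vanishes on the boundary of the polar of $\cX$. Then $P(u,w)=w^\delta f(u/w,1/w)$ is a nonzero polynomial of degree at most $\delta$ in $w$, and $P(u,w(u))=0$.

The functions $(u+c_i)^{a/b}$ are linearly independent over $\mathbb C$, since they have different finite branch points. For every tuple $\zeta$ of $b$-th roots of unity, $F_\zeta=\sum_i\zeta_i(u+c_i)^{a/b}$ is therefore a nonzero algebraic function. Continue $w$ analytically along loops that avoid the points $-c_i$ and the finitely many zeros of these functions. The winding numbers around the $-c_i$ can be chosen freely, and $\gcd(a,b)=1$. So for every $\zeta$ we reach a germ with $w^a=F_\zeta^b$.

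By linear independence, $F_\zeta^b=F_{\zeta'}^b$ only if $\zeta$ and $\zeta'$ are proportional. Thus $P(u,\cdot)$ has at least $b^{N-1}$ distinct germs as roots, and $\delta\ge b^{N-1}$. The first claim follows from (K3).

For $3/2\le p\le2$, we have $\log b\ge\ell-2$. Proposition \ref{prop:many} applies with $D=2$ and $s_i=4$. Since $N\le\sqrt{N\ell}$, it gives the matching upper bound.
\end{Pro}

\section{Reachable Sets of $L_p$ Sums of Ellipsoids}\label{sec:reach}
Consider the system $x_{k+1}=Ax_k+Bu_k$ with $x_0\in\cX_0$ and $u_k\in\mathcal U_k$, as in \cite{halder,source}. Let the state and the input have dimension at most $n$.

\begin{Coro}
Suppose that each of $\cX_0,\mathcal U_0,\dots,\mathcal U_{T-1}$ is a translate of an $L_p$ sum of $N$ centered ellipsoids, and that each sum satisfies the assumptions of Proposition \ref{prop:many} with the same $D$. The exponents may differ, provided that their numerators are at most $2^\ell$. Then the exact reachable set at time $T$ has size at most
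\[
(T+1)\big(N(n+1)+O(\rho(N\ell)+N\log(N\ell D))\big).
\]
\end{Coro}
\begin{Pro}
An ellipsoid has size at most $n+1$ by the Schur complement. Apply Proposition \ref{prop:many} to each of the $T+1$ sets and add the equation $x_T=A^Tx_0+\sum_{k<T}A^{T-1-k}Bu_k$, in which the superscripts denote powers.
\end{Pro}

Any finite family of full-dimensional centered ellipsoids is comparable for some $D$. For a fixed family and horizon, and exponents in a fixed compact subinterval of $(1,\infty)$, the size is therefore at most $\ell^{1/2+o(1)}$. The formula in \cite{source} gives the order $2^\ell$.

\section{Conclusion}
For two bounded spectrahedral shadows containing the origin, the worst-case overhead of an exact $L_p$ sum is $(1+o(1))\log_2a$, where $a$ is the numerator of $p$. For a fixed number of uniformly comparable compact summands, with $p$ bounded away from $1$ and $\infty$, overhead $(\log a)^{1/2+o(1)}$ suffices, and this exponent cannot be lowered. The bounds concern matrix size, and we make no claim about solver time or numerical conditioning. We have not determined the optimal overhead for three or more summands without the comparability assumption.

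\end{document}
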